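# Constraint sampling and memory in nonconvex optimization with nonlinear constraints: nearly tight worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic Lagrangian methods differentiate a mini-batch of the $M$ constraints at each iteration and store only a few vectors. We determine how much such sampling can save in the worst case. We treat smooth nonconvex problems in high dimension, with at least polylogarithmically many constraints and a Jacobian of full row rank and bounded condition number. Let $T=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap. With one bit of memory per entry of the Jacobian, $\Omega(MT)$ constraint gradients are needed to find an $\varepsilon$-KKT point, which is the cost of a full-batch method. This holds for affine constraints and for all randomized algorithms, even when evaluations of the objective are not counted. For polynomial query budgets, averaging the residual over the constraints changes the bound by at most a logarithmic factor. With $b$ bits per entry, for $b$ in an explicit range, the complexity is $MT(2^{-b}+\chi)$ up to logarithmic factors, where $\chi\in[0,1]$ measures the curvature of the constraints. A single-loop mini-batch Lagrangian method attains this bound for nonlinear equality, inequality and conic constraints.

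**Keywords** Nonlinear optimization · Constrained optimization · Augmented Lagrangian · Mini-batch · Memory lower bounds

**Mathematics Subject Classification (2020)** 65K05 · 68Q17 · 68Q25 · 90C26 · 90C30

## 1 Introduction

Many large nonlinear programs take the form

$$\text{minimize } h(u)\quad\text{subject to}\quad c(u)\in S,\tag{1.1}$$

where $h\colon\mathbb R^K\to\mathbb R$ and $c=(c_1,\dots,c_M)\colon\mathbb R^K\to\mathbb R^M$ are smooth and possibly nonconvex, and $S$ is a closed convex cone. Equalities and inequalities correspond to products of $\{0\}$ and $]-\infty,0]$. The augmented Lagrangian method (ALM) of Hestenes and Powell [2, 3] suits such problems because it can be run without storing a matrix, as in ALGENCAN [4]. When $M$ is large, much of its cost lies in differentiating the constraints.

Papadimitriou and Vũ [1] propose a single-loop stochastic ALM that differentiates only a mini-batch of constraints. Their aim is to keep an iteration count of order $\varepsilon^{-2}$ with batches much smaller than $M$. Their sufficient condition on the batch size, [1, (4.42)], grows with the iteration index. The smallest admissible batch size is left open.

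The theory of finite sums suggests that large savings are possible. When the objective is an average of $M$ smooth terms, an average batch size of order $\sqrt M$ is sufficient and necessary, and the optimal methods store a constant number of vectors [10, 11]. Moreover, affine constraints can be read once and stored, so a classical oracle lower bound for them cannot exceed $M$ gradients in total. That algorithm, however, stores the matrix that Lagrangian methods are designed to avoid. The question therefore has to be studied with memory as a resource.

**Contribution:** Let $T=L\Delta/\varepsilon^2$ and $\chi=\mu G/L$, where $\mu$ is the Lipschitz constant of the Jacobian and $G$ bounds $\nabla h$. We work under Assumption 1 below. The lower bounds need the size conditions of Theorem 2, in particular a large dimension.

- An algorithm with $MK$ bits of memory needs $\Omega(MT)$ constraint gradients. Thus, with $O(T)$ iterations, its batches must contain a constant fraction of all constraints on average. The algorithm may choose the constraints adaptively and is not charged for the objective. The total number $Q$ of oracle calls enters only through $\log Q$ in the required dimension.
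- Up to a factor $\sqrt{\log Q}$, the same bound holds when feasibility is measured by the root mean square residual, as in [1], or constraint by constraint. The $\sqrt M$ saving known for finite sums therefore has no matrix-free analogue for constraints.
- With $bMK$ bits, where $b\ge1$ and $b2^b$ is small compared with $T$ and $G/\varepsilon$, the optimal number of constraint gradients is
$$MT\,(2^{-b}+\chi),\tag{1.2}$$
up to a factor $O(b^3)$ and an additive term $O(M\log(G/\varepsilon))$. A single-loop mini-batch method attains it.

**Structure:** Section 2 states the problem and the model of computation. Section 3 gives the algorithm and Section 4 its convergence analysis. Section 5 proves the lower bounds. Section 6 discusses earlier work and the origin of the techniques.

## 2 Preliminaries

**Notations.** Vector norms are Euclidean and matrix norms are spectral. The Jacobian of a map $c$ is $J_c$. The polar cone of $S$ is $S^\ominus$. The projection onto a closed convex set $Y$ is $P_Y$, and the distance to it is $d_Y$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the regularity constant $\zeta$ in the upper bounds, and they are absolute in the lower bounds.

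**Problem 1** Given $M\le K$ and a closed convex cone $S\subset\mathbb R^M$, find an approximate KKT point of (1.1) under the following assumption.

**Assumption 1** *The following hold for known constants $L,G,\Delta>0$, $\mu\ge0$ and $\zeta\in\,]0,1/3]$.*

(i) *$\nabla h$ is $L$-Lipschitz and bounded by $G$, and $J_c$ is $\mu$-Lipschitz.*

(ii) *$\zeta\|v\|\le\|J_c(u)^\intercal v\|\le\|v\|$ for all $u\in\mathbb R^K$ and $v\in\mathbb R^M$.*

(iii) *$c(0)\in S$ and $h(0)-h^\star\le\Delta$, where $h^\star$ is the infimum in (1.1).*

(iv) *$\mu G\le L$ and $G^2\ge L\Delta$.*

Item (ii) combines the Jacobian bound (3.1) of [1] with its regularity inequality (4.73), required here for every $v$. Item (iv) can be arranged by enlarging $L$ and $G$.

**Definition 1** A pair $(u,\lambda)$ is an *$\varepsilon$-KKT point* if $\lambda\in S^\ominus$ and there is $v\in S$ such that

$$\langle\lambda\mid v\rangle=0,\qquad\|\nabla h(u)+J_c(u)^\intercal\lambda\|\le\varepsilon,\qquad\|c(u)-v\|\le\varepsilon/L.$$

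It is an *averaged $\varepsilon$-KKT point* if the last condition is weakened to $\|c(u)-v\|/\sqrt M\le\varepsilon/L$.

The averaged residual is the weighted norm of [1] with uniform weights. It is at most the largest residual of a single constraint. We set

$$T=L\Delta/\varepsilon^2,\qquad\Gamma=G/\varepsilon\ge\sqrt T,\qquad\chi=\mu G/L\le1,$$

and assume $T\ge4$. Replacing $(h,c)$ by $(a\,h(\cdot/a'),\,a'c(\cdot/a'))$, with $a,a'>0$, rescales $L$ and $\varepsilon$ arbitrarily and preserves $T,\Gamma,\chi,\zeta$ and Definition 1. In proofs we may therefore choose the values of $L$ and $\varepsilon$.

The next definition adapts the model of [12, 13].

**Definition 2** An *algorithm with $B$ bits* has a state in $\{0,1\}^{\lfloor B\rfloor}$ and free access to a clock and to a random seed. At each of $Q$ steps it selects a point $u$ and one of two calls.

- An *objective call* returns $h(u)$ and $\nabla h(u)$.
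- A *constraint call* with a chosen index $q$ returns $c_q(u)$ and $\nabla c_q(u)$. It also returns a *report* of $\ell\ge0$ bits, computed from $c(u)$ and $J_c(u)$ by a rule that the algorithm chooses.

The query and the final output are arbitrary measurable functions of the state, the clock and the seed. The next state is a measurable function of these and of the answer.

A report can carry all $M$ constraint values and $\|J_c(u)\|$ to finite precision, which the method of [1] uses. Our lower bounds allow reports, while our algorithm takes $\ell=0$.

We recall some standard estimates [26, 27, 28].

**Lemma 1** *Let $m\le d$ and $x>0$.*

(i) *A ball of radius $x$ in $\mathbb R^d$ has volume at most $(x\sqrt{2\pi e/d})^d$. Hence a Gaussian vector with any mean and covariance $v^2I/d$ lies in it with probability at most $(\sqrt e\,x/v)^d$.*

(ii) *With probability at least $1-2e^{-x^2/2}$, all singular values of an $m\times d$ matrix with independent $N(0,1/d)$ entries are within $(\sqrt m+x)/\sqrt d$ of $1$.*

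(iii) *If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $\|w\|\le1$, then $|\langle v\mid w\rangle|\ge x$ with probability at most $2e^{-dx^2/2}$.*

(iv) *An $m\times d$ matrix with independent centered entries bounded by $x/\sqrt d$ has norm at most $C_0x$ with probability at least $1-2e^{-d}$, where $C_0\ge1$ is absolute.*

## 3 Algorithm

In Sections 3 and 4 we take $L=\varepsilon=1$, so that $\Delta=T$, $G=\Gamma$ and $\mu=\chi/\Gamma$. Set

$$\Lambda=\frac{3\Gamma}\zeta,\quad L_1=1+\frac3\zeta,\quad\rho=8L_1,\quad\delta=\frac1{32},\quad\nu=\frac{\zeta^2\delta}4,\quad\tau=\frac{\zeta^2\nu}{2\rho},$$

and $Y=\{\lambda\in S^\ominus\mid\|\lambda\|\le\Lambda\}$. Define

$$\mathcal L(u,\lambda)=h(u)+\langle\lambda\mid c(u)\rangle,\qquad g=\nabla_u\mathcal L,\qquad\mathcal L_\rho=\mathcal L-\frac1{2\rho}\|g\|^2,$$

$$w(u,\lambda)=\rho\nabla_\lambda\mathcal L_\rho(u,\lambda)=\rho c(u)-J_c(u)g(u,\lambda).$$

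The method has three ingredients.

(i) Each iteration takes one projected ascent step on $\mathcal L_\rho$ in $\lambda$ and one descent step on $\mathcal L$ in $u$.

(ii) The primal step has a fixed length, so both variables move slowly.

(iii) The vectors $g$ and $w$ are extrapolated from an earlier iterate with a $b$-bit copy of the Jacobian, which the mini-batches refresh.

### 3.1 Mini-batch Procedure

Let $0\le b\le\log_2\Gamma$ and

$$n=\left\lfloor\min\{1/\chi,\ \tau2^{b-5}/C_0\}\right\rfloor .$$

If $n=0$, no matrix is stored. One pass over the constraints gives $g_k=g(u_k,\lambda_k)$, and a second gives $w_k=w(u_k,\lambda_k)$.

If $n\ge1$, split the constraints into $n$ mini-batches of size at most $\lceil M/n\rceil$, and split the iterations into epochs of length $n$. Consider the epoch that starts at iteration $a$. Each of its iterations ends by querying one mini-batch at the fixed point $u_a$. These calls assemble

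$$\bar g_a=J_c(u_a)^\intercal\lambda_a,\qquad\bar w_a=\rho c(u_a)-J_c(u_a)g_a.$$

Each queried gradient also overwrites its row in a stored matrix $\hat J$, after independent unbiased rounding of its entries to the grid $2^{5-b}K^{-1/2}\mathbb Z$. For $a=0$, all these data are assembled in two passes before the first iteration.

Iteration $k$ uses $a=n\max\{\lfloor k/n\rfloor-1,0\}$ and computes

$$g_k=\nabla h(u_k)+\bar g_a+\hat J^\intercal(\lambda_k-\lambda_a),\qquad w_k=\bar w_a+\hat J\big(\rho(u_k-u_a)-(g_k-g_a)\big).\tag{3.1}$$

### 3.2 Main Algorithm

**Algorithm 1**

▷ **Initialization.** Set $u_0=0$. Starting from $\lambda=0$, apply $\lambda\leftarrow P_Y(\lambda+w(0,\lambda))$ a total of $\lceil\zeta^{-2}\log(2\Lambda/\delta)\rceil$ times. Call the result $\lambda_0$.

▷ **Main loop.** For $k=0,1,\dots,\lfloor4T/\tau\rfloor$:

1. Compute $g_k$ and $w_k$ as in Section 3.1, and set $\hat\lambda_k=P_Y(\lambda_k+w_k)$.
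2. If $\|g_k\|\le1/2$, return $(u_k,\hat\lambda_k)$.
3. Set $\lambda_{k+1}=\hat\lambda_k$ and $u_{k+1}=u_k-\tau d_k$, where $d_k=g_k/\|g_k\|$.

Besides $\hat J$, the algorithm holds a constant number of vectors of norm at most $C\Gamma^2$. We keep them on a grid, with error at most $\tau^2/M$ per write. A multiplier is represented as the projection of a grid point onto $Y$, and primal steps are rounded toward zero. By Lemma 1(i), this takes $CK\log(M\Gamma)$ bits. The rounding changes $g_k$ and $w_k$ by at most $\nu/2$, and Step 3 then holds in the form

$$\lambda_{k+1}\in Y,\quad\|\lambda_{k+1}-\hat\lambda_k\|\le\nu,\quad\|d_k\|\le1,\quad\langle d_k\mid g_k\rangle\ge0.99\|g_k\|.\tag{3.2}$$

## 4 Convergence Properties

We show that $\lambda_k$ tracks the maximizer of $\mathcal L_\rho(u_k,\cdot)$, that this keeps the estimates (3.1) accurate, and that each iteration decreases

$$\Phi(u)=\max_{\lambda\in Y}\mathcal L_\rho(u,\lambda).$$

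### 4.1 Auxiliary Results

**Lemma 2** (i) *The map $\lambda\mapsto P_Y(\lambda+w(u,\lambda))$ is a $(1-\zeta^2)$-contraction. Its fixed point $\lambda^\star(u)$ attains $\Phi(u)$ and is $(\nu/\tau)$-Lipschitz in $u$.*

(ii) *$\Phi(0)\le h(0)$ and $\Phi\ge h^\star$.*

(iii) *With $g'=g(u,\lambda^\star(u+d))$,*

$$\Phi(u+d)\le\Phi(u)+\langle g'\mid d\rangle+\tfrac18\|g'\|\|d\|+\tfrac{L_1}2\|d\|^2.$$

*Proof.* For $\lambda\in Y$, the map $g(\cdot,\lambda)$ is $L_1$-Lipschitz and bounded by $L_1\Gamma$.

(i) The linear part of $\lambda\mapsto\lambda+w(u,\lambda)$ is $I-J_cJ_c^\intercal$, whose norm is at most $1-\zeta^2$. The fixed point equation is the optimality condition for the concave function $\mathcal L_\rho(u,\cdot)$. The map $w(\cdot,\lambda)$ has Lipschitz constant at most $\rho+2L_1\le2\rho$. Hence $\lambda^\star$ has Lipschitz constant at most $2\rho/\zeta^2=\nu/\tau$.

(ii) The first inequality follows from $c(0)\in S$. By the minimax theorem,

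$$\Phi(u)=\min_d\max_{\lambda\in Y}\Big\{\mathcal L(u,\lambda)+\langle g(u,\lambda)\mid d\rangle+\frac\rho2\|d\|^2\Big\}\ge\inf_{u'}\{h(u')+\Lambda d_S(c(u'))\}.$$

Fix $u'$ and let $v=P_Sc(u')-c(u')$. The flow $\dot x=J_c^\intercal(J_cJ_c^\intercal)^{-1}v$ started at $u'$ reaches a feasible point at time $1$ and has length at most $\|v\|/\zeta$. Thus $h^\star\le h(u')+\Lambda\|v\|$.

(iii) Let $\lambda=\lambda^\star(u+d)$. Then $\Phi(u+d)-\Phi(u)\le\mathcal L_\rho(u+d,\lambda)-\mathcal L_\rho(u,\lambda)$. Apply the descent lemma to $\mathcal L(\cdot,\lambda)$ and use $\|g(u+d,\lambda)\|^2\ge\|g'\|^2-2L_1\|g'\|\|d\|$. □

**Lemma 3** *If $n\ge1$, suppose that the rounding errors of the Jacobian in each epoch form a matrix of norm at most $\tau/n$. Then, at every iteration,*

$$\|\lambda_k-\lambda^\star(u_k)\|\le\delta,\qquad\|g_k-g(u_k,\lambda_k)\|\le\nu,\qquad\|w_k-w(u_k,\lambda_k)\|\le\nu.\tag{4.1}$$

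*Proof.* We use induction on $k$. The first inequality holds at $k=0$, because the initialization contracts the distance to at most $\delta/2$ and accumulates rounding errors of at most $2\nu/\zeta^2=\delta/2$. If (4.1) holds at $k-1$, then Lemma 2(i) and (3.2) give

$$\|\lambda_k-\lambda^\star(u_k)\|\le(1-\zeta^2)\delta+3\nu\le\delta.$$

The other two inequalities are immediate if $n=0$. Let $n\ge1$ and write $J_i=J_c(u_i)$. Since $n\chi\le1$ and $n\le\Gamma$, we have $n\mu\Gamma\le1$ and $n^2\mu\le1$. The convex hull of $u_a,\dots,u_k$ has diameter at most $2n\tau$, and the rows of $\hat J$ come from at most two epochs. For $u$ in this hull,

$$\|\hat J-J_c(u)\|\le2(\tau/n+2n\tau\mu)\le6\tau/n.$$

Also $\|\lambda_k-\lambda_a\|\le2\delta+2n\nu\le n$. Before vector rounding,

$$g_k-g(u_k,\lambda_k)=(J_a-J_k)^\intercal\lambda_a+(\hat J-J_k)^\intercal(\lambda_k-\lambda_a),$$

which has norm at most $6\tau/\zeta+6\tau\le6L_1\tau$. It follows that $\|g_k-g_a\|\le2\nu+2L_1n\tau+n\le2n$, and we have $\|g_a\|\le2L_1\Gamma$. Next,

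$$\begin{aligned}w_k-w(u_k,\lambda_k)={}&\rho\big[c(u_a)+\hat J(u_k-u_a)-c(u_k)\big]-(J_a-J_k)g_a\\&-(\hat J-J_k)(g_k-g_a)-J_k\big(g_k-g(u_k,\lambda_k)\big).\end{aligned}$$

Its norm is at most $12\rho\tau^2+4L_1\tau+12\tau+6L_1\tau\le2\rho\tau$. Both errors are thus at most $2\rho\tau\le\nu/9$, and vector rounding adds at most $\nu/2$. □

### 4.2 Main Theorem

**Theorem 1** *Let Assumption 1 hold and let $0\le b\le\log_2\Gamma$. With probability at least $1-CTe^{-K}$, Algorithm 1 returns an $\varepsilon$-KKT point. It uses $bMK+CK\log(M\Gamma)$ bits and at most $CT$ iterations. Each iteration makes one objective call and at most $\lceil CM(2^{-b}+\chi)\rceil$ constraint calls. The total number of constraint calls is at most*

$$CM\big(T(2^{-b}+\chi)+\log\Gamma\big).$$

*For $b=0$ the algorithm is deterministic.*

*Proof.* Apply Lemma 1(iv) at the start of each epoch, conditionally on the past. The hypothesis of Lemma 3 then holds with the stated probability.

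Suppose that iteration $k$ does not stop. By (4.1), the vector $g'=g(u_k,\lambda^\star(u_{k+1}))$ satisfies $\|g'-g_k\|\le\delta+2\nu\le1/16$. Lemma 2(iii) and (3.2) give

$$\Phi(u_{k+1})-\Phi(u_k)\le-\tau\Big(0.99\|g_k\|-\frac1{16}\Big)+\frac\tau8\Big(\|g_k\|+\frac1{16}\Big)+\frac{L_1\tau^2}2\le-\frac\tau4.$$

By Lemma 2(ii), the algorithm stops at some $k\le4T/\tau$.

At that iteration $\|\hat\lambda_k-\lambda_k\|\le2\delta$, so $\|g(u_k,\hat\lambda_k)\|\le1/2+\nu+2\delta\le1$. Hence $\|\hat\lambda_k\|\le(\Gamma+1)/\zeta<\Lambda$. The vector $v=(\lambda_k+w_k-\hat\lambda_k)/\rho$ is therefore normal to $S^\ominus$ at $\hat\lambda_k$, which means that $v\in S$ and $\langle\hat\lambda_k\mid v\rangle=0$. Finally,

$$\rho\|c(u_k)-v\|\le2\delta+\nu+\|g(u_k,\lambda_k)\|\le1.$$

Thus the output is an $\varepsilon$-KKT point.

If $n\ge1$, a row of $\hat J$ is a grid point of norm at most $2$. By Lemma 1(i), there are at most $(3\sqrt{2\pi e}\,2^{b-5})^K\le2^{(b-1)K}$ such points, so $\hat J$ fits in $bMK$ bits. Each epoch makes $M$ constraint calls, and $1/n\le C(2^{-b}+\chi)$. If $n=0$, each iteration makes $2M$ constraint calls, and $2^{-b}\ge1/C$. The initialization takes $C\log\Gamma$ passes. □

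## 5 Oracle Complexity

The auxiliary notation of this section is independent of that of Sections 3 and 4.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $S=\{0\}$, $b\ge1$, $Q\ge T$, and*

$$Cb2^b\le\min\{T,\Gamma\},\qquad M\ge C\log^2T,\qquad K\ge C8^b\big(M(1+\ell)+T\log Q\big).\tag{5.1}$$

*Consider an algorithm that, on every instance of Problem 1, makes at most $Q$ calls, of which at most $Q_c$ are constraint calls, and succeeds with probability at least $2/3$.*

(i) *If it has $bMK$ bits and must find an $\varepsilon$-KKT point, then $Q_c\ge MT2^{-b}/(Cb^3)$.*

(ii) *If it has $MK$ bits and must find an averaged $\varepsilon$-KKT point, and $\min\{M,T\}\ge C\log^2Q$, then $Q_c\ge MT/(C\sqrt{\log Q})$.*

(iii) *If $\chi T\ge C$, then $Q_c\ge\chi MT/C$, for any memory size and either notion of KKT point.*

*Parts (i) and (ii) hold even if the algorithm only has to handle affine constraints.*

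In (ii) and (iii) we take $b=1$. The idea for (i) is as follows. The objective forces the multiplier to take random values $\lambda_1,\dots,\lambda_N$ in turn. It discloses $\lambda_{j+1}$ only after a query near $A^\intercal\lambda_j$, where $A$ is a block of the constraint matrix. A counting argument shows that no memory state makes many of these products cheap.

### 5.1 A Chain with Checkpoints

Fix a smooth nonincreasing function $\phi$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,+\infty[$. For $r>0$, let

$$\pi_r(w)=\phi(\|w\|/r)\,w,\qquad H_r(x)=\int_0^x\min\{\max\{v,0\},r\}\,dv.$$

The map $\pi_r$ is the identity on the ball of radius $r$, and $\|\pi_r(w)\|\le\min\{\|w\|,2r\}$. Its Jacobian is bounded by an absolute constant $C_1\ge1$ and is $(C_1/r)$-Lipschitz. Put $C_2=4\sup|\phi'|$.

Let $\sigma\ge1$ and $N\ge2$. Let $D\ge C_2+2$ and $0<\theta\le1/(2C_2)$ be absolute constants, fixed below, and set

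$$R'=4C_1D\sqrt N,\qquad R=20\sigma R'/\theta.$$

Given orthonormal vectors $e_1,\dots,e_N\in\mathbb R^{K_1}$, write $t_j=t_j(y)=\langle e_j\mid\pi_{2R}(y)\rangle$. Define

$$\omega_j=1-\phi\Big(\frac{t_j-1}\sigma\Big),\qquad\beta(x)=\int_0^x\big(1-\phi(|v|)\big)\phi\Big(\frac v{3\sigma}\Big)dv,$$

with $\omega_j=1$ for $j\le0$ and $\omega_j=0$ for $j>N$. Given *checkpoints* $p_1,\dots,p_N\in\mathbb R^d$, let

$$V(t,z)=\sum_{j=1}^N\Big(D\beta(t_j)+\big[\omega_{j+1}+\theta\,\omega_{j-1}\phi(\|z-p_j\|)\big]\arctan t_j\Big),$$

$$F(y,z)=H_{R'}(\|y\|-R)+H_r(\|z\|)-V(t(y),z).$$

Call $t_i$ *low*, *high* or *steep* according as $|t_i|<2$, $t_i>3\sigma$, or neither holds. Call $t$ *settled* if it has no steep coordinate. Near a settled $t$, every $\omega_i$ is constant, equal to $0$ at low coordinates and to $1$ at high ones. We say that $t$ has *frontier* $j$ if $t_i$ is high for $i<j$ and low for $i\ge j$.

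**Lemma 4** *Suppose that the checkpoints are more than $4$ apart.*

(i) *$F(0)=0$, $F\ge H_r(\|z\|)-C\sigma N$, $\|\nabla F\|\le r+C\sqrt N$, and $\nabla F$ is $C$-Lipschitz.*

(ii) *If $\|g\|\le r-1$ and $\|\nabla_zF-g\|\le1/4$, then $\|z-g\|\le1/2$.*

(iii) *If $\|f\|_\infty\le D-C_2-1$ and $\|\nabla_yF-J_t(y)^\intercal f\|\le\theta/20$, then $t$ is settled. If moreover $f\ge0$ and $t_N$ is low, then $t$ has a frontier $j\le N$, with $f_j<\theta/5$ and $\|z-p_j\|>1$.*

*Proof.* We have $0\le\beta'\le1$ and $\beta\le6\sigma$, and $\beta'=1$ at steep coordinates. Near any $z$, at most one of the bumps $\phi(\|z-p_j\|)$ is nonzero. Hence $\|\nabla_zV\|\le1/4$. Also,

$$\partial_iV=D\beta'(t_i)+\frac{\omega_{i+1}+\theta\omega_{i-1}\phi(\|z-p_i\|)}{1+t_i^2}+E_i,\tag{5.2}$$

where $E_i$ collects the derivatives of $\omega_i$. It satisfies $|E_i|\le C_2$ and vanishes unless $t_i$ is steep.

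(i) The Hessian of $V$ is bounded, since its $t$-block is tridiagonal with bounded entries and only one bump is active. Composition with $\pi_{2R}$ preserves this, because $\|\nabla_tV\|\le C\sqrt N\le CR$. The two $H$ terms have $1$-Lipschitz gradients. The remaining bounds follow from the definitions.

(ii) The gradient of $H_r(\|z\|)$ is within $1/2$ of $g$. Its norm is therefore less than $r$, so it equals $z$.

(iii) The gradient of $H_{R'}(\|y\|-R)$ is $\alpha y$ with $0\le\alpha\le R'/R=\theta/(20\sigma)$. If $\|y\|\ge2R$, its norm is $R'$, whereas $\|J_t^\intercal(\nabla_tV+f)\|\le3C_1D\sqrt N\le R'-1$. So $\|y\|<2R$. Taking inner products with $e_i$ gives

$$\partial_iV+f_i\le\alpha t_i+\theta/20.$$

At a steep coordinate the left side is at least $1$ and the right side is at most $\theta/5$. Hence $t$ is settled. At a low coordinate the right side is less than $\theta/5$. If $f\ge0$, then (5.2) shows that no low coordinate is followed by a high one, so $t$ has a frontier $j$. The same inequality at $i=j$ gives $f_j<\theta/5$ and $\phi(\|z-p_j\|)<1$. □

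We also need functions that detect the frontier. For an integer $W\ge1$, put

$$\delta_j(t)=\sum_{j-5W\le i<j}(1-\omega_i)+\sum_{i\ge j}\omega_i,\qquad\Omega_j^W(t)=\phi\big(\delta_j(t)/W\big).$$

If $j'\ge j+5W$, then $\delta_j+\delta_{j'}\ge5W$. Near any $t$, the nonzero $\Omega_j^W$ therefore lie among $5W$ consecutive indices. If $t$ has frontier $j$, then $\Omega_i^W=\phi(|i-j|/W)$. A nonnegative function $v$ on $\mathbb R$ satisfies $(v')^2\le2v\sup|v''|$. Applied to $\omega_i$ and $1-\omega_i$, this gives $\|\nabla\delta_j\|^2\le C\delta_j/\sigma^2$. Consequently,

$$|\partial_i\Omega_j^W|\le\frac C{\sigma W},\qquad\|\nabla\Omega_j^W\|\le\frac C{\sigma\sqrt W},\qquad\|\nabla^2\Omega_j^W\|\le\frac C{\sigma^2W}.\tag{5.3}$$

### 5.2 The Hard Instances

Let $\sigma=e^{10}2^{b+5}\sqrt b$ and $u=(y,z,s)\in\mathbb R^{K_1}\times\mathbb R^d\times\mathbb R^M$. The vectors $e_j$ form a uniformly random orthonormal family. All random objects are drawn independently. Instances I, II and III serve for parts (i), (ii) and (iii) of Theorem 2.

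**Instances I and II.** Take $W=1$ in I. In II take $W=\lfloor M/(C\log Q)\rfloor$ with $C$ large. Let $A\in\mathbb R^{M\times d}$ have independent $N(0,1/d)$ entries. Let $\xi_2,\dots,\xi_N\sim N(0,I_M/M)$, and set $\xi_j=0$ for all other $j$. Define

$$\lambda_j=\sigma\sum_{i\le j}\phi\Big(\frac{j-i}W\Big)\xi_i,\qquad p_j=A^\intercal\lambda_j,$$

$$h(u)=F(y,z)-\Psi\big(t(y),\pi_\varrho(s)\big),\qquad c(u)=\tfrac13(s-Az).$$

In Instance I,

$$\Psi(t,s)=\langle\lambda(t)\mid s\rangle-\tfrac12\|\lambda(t)\|^2,\qquad\lambda(t)=\sigma\sum_j\Omega_j^1\,\omega_{j-1}\xi_j.$$

In Instance II, write $x_j=\langle\xi_j\mid s\rangle$, and let $\eta_j$ be the distance from $(x_{j+1},\dots,x_{j+5W})$ to $[-1,1]^{5W}$. Then

$$\Psi(t,s)=\sigma\sum_{j=1}^N\Omega_j^W\big[x_j-(1-\omega_{j-1})\pi_1(x_j)\big]+\theta\sum_{j=1}^N\Omega_j^1\big[1-\phi(32C_1\sigma\eta_j)\big]\arctan t_j.$$

The first sum keeps $\partial_i\Psi$ bounded even far from the feasible set. The second removes the stationary points that large values of $x_i$ beyond the frontier could create.

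The *good event* consists of three properties:

- $\|AA^\intercal-I\|\le1/\sigma$;
- any $5W$ consecutive $\xi_j$ form a matrix of norm at most $2$;
- the checkpoints are more than $4$ apart.

On this event, $\|\nabla_s\Psi\|\le\Lambda:=C\sigma\sqrt{\min\{W,N\}}$ everywhere. We set $r=2C_1\Lambda+1$ and $\varrho=2r+3\sqrt W$. Note that $h$ depends on $A$ only through the checkpoints.

**Instance III.** Let $A_1,\dots,A_N$ be independent copies of $A$, and let $A_0=0$. Put $\xi=\sigma M^{-1/2}(1,\dots,1)$ and $A(t)=\sum_j\Omega_j^1\omega_{j-1}A_j$. With $r=10C_1\sigma+1$ and $\Lambda=G/(2\sigma)$, define

$$p_j=(A_j+A_{j-1})^\intercal\xi,\qquad\Xi(y,z)=A(t(y))\,\pi_r(z),$$

$$h(u)=F(y,z)-\Lambda\langle\xi\mid s\rangle,\qquad c(u)=\tfrac13\big(s-\Xi(y,z)/\Lambda\big).$$

Here the good event is that $\|A_j\|\le2$ for all $j$ and the checkpoints are more than $4$ apart.

**Parameters.** Take $\varepsilon=\theta/40$. In I, II and III respectively, take $L=C$, $L=C\sqrt{M/W}$ and $L=C/\chi$. Then set

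$$N=\lfloor T/(C\sigma L)\rfloor,\qquad K_1=\lceil CR^2\log Q\rceil,\qquad d=K-K_1-M,$$

with sufficiently large constants. The hypotheses of Theorem 2 give $N\ge2$. Since $R^2\le C\sigma T$, they also give $d\ge(1-\frac1{2b})K$ and $d\ge100\sigma^2M$.

The good event has probability at least $0.99$. Its norm conditions follow from Lemma 1(ii). In I and II, Lemma 1(i) shows that $\|\lambda_j-\lambda_i\|\le8$ has probability at most $2^{-M}$ for $i<j$, and $\|p_j-p_i\|\ge\|\lambda_j-\lambda_i\|/2$ under the norm condition on $A$. In III, Lemma 1(i) applies directly to $p_j-p_i$. A union bound over the pairs completes the estimate.

**Lemma 5** *On the good event, the instance satisfies Assumption 1. No point with $|t_N|<2$ is an $\varepsilon$-KKT point in I, or an averaged $\varepsilon$-KKT point in II or III, for any multiplier.*

*Proof.* In all cases $h(0)=0$ and $c(0)=0$. For the conditions on $h$, it suffices to show three bounds: $\nabla h$ is $C$-Lipschitz, $\|\nabla h\|\le G/2+C(\sigma+\sqrt N)$, and $h\ge-C\sigma N$ on the feasible set. Indeed, $\Delta=T\varepsilon^2/L$ and $G=\Gamma\varepsilon$, so the choice of $N$ and (5.1) then give what is required.

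*Common part of I and II.* The singular values of $J_c$ lie in $[1/3,1]$. Consider a KKT point of the relevant type with $|t_N|<2$. Our choice of $L$ gives $\|c(u)\|\le\sqrt W$. Put

$$f=\nabla_t\Psi,\qquad g=A^\intercal J_{\pi_\varrho}(s)^\intercal\nabla_s\Psi,$$

with the derivatives of $\Psi$ taken at $(t,\pi_\varrho(s))$. We eliminate the multiplier using the $s$-component of stationarity and obtain

$$\|\nabla_yF-J_t^\intercal f\|\le\varepsilon,\qquad\|\nabla_zF-g\|\le3\varepsilon.$$

Lemma 4(ii) gives $\|z-g\|\le1/2$. Hence $\|z\|<r$ and $\|s\|<\varrho$, so $\pi_\varrho$ is the identity near $s$.

*Instance I.* By (5.3), the map $\lambda(t)$ and its first two derivatives have norms at most $C\sigma$, $C$ and $C/\sigma$. On $\|s\|\le2\varrho\le C\sigma$ we therefore have $\|\nabla\Psi\|\le C\sigma$ and $\|\nabla^2\Psi\|\le C$. Since $R,\varrho\ge\sigma$, the same bounds hold after composition. On the feasible set, the inequality $H_r(x)\ge ax-a^2/2$ for $0\le a\le r$ gives

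$$h\ge-\tfrac12\|A^\intercal\lambda(t)\|^2+\tfrac12\|\lambda(t)\|^2-C\sigma N\ge-C\sigma N.$$

At the KKT point, $g=A^\intercal\lambda(t)$, and

$$s-\lambda(t)=3c(u)+A(z-g)+(AA^\intercal-I)\lambda(t)$$

has bounded norm. So $f_i=\langle\partial_i\lambda(t)\mid s-\lambda(t)\rangle$ is bounded by a constant independent of $D$. We choose $D$ large enough for Lemma 4(iii) to apply. Then $t$ is settled, so $f=0$ and $t$ has a frontier $j$. But then $g=p_j$ and $\|z-p_j\|\le1/2$, contradicting Lemma 4(iii).

*Instance II.* Here $\sigma$ is an absolute constant. Let $U_j$ denote the bracket in the first sum of $\Psi$, and suppose that $\|s\|\le2\varrho\le C\sqrt W$. Use dots for derivatives along a unit direction in $(t,s)$. Summing over the at most $5W$ active indices, and using $|U_j|\le|x_j|$, we get

$$\sum|U_j|\le CW,\qquad\sum\dot U_j^2\le C,\qquad\sum|\ddot U_j|\le C.$$

By (5.3) and the Cauchy–Schwarz inequality, the first sum has a bounded Hessian. Its partial derivative in $t_i$ is bounded as well, since only $U_{i+1}$ depends on $t_i$.

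The second sum has at most five active terms. Each is $\theta$ times a bounded function with a bounded Lipschitz gradient, because $\eta_j^2$ has a Lipschitz gradient and $\phi$ is constant near $0$. Thus $|\partial_i\Psi|\le C$, independently of $D$ and $\theta$, and $\|\nabla_t\Psi\|\le C\sqrt N$. The smoothness and gradient bounds for $h$ follow as before. Since $\Psi(t,0)=0$, on the feasible set

$$h\ge H_r(\|z\|)-2\Lambda\|z\|-CN\ge-2\Lambda^2-CN\ge-CN.$$

For large $D$, Lemma 4(iii) shows that $t$ is settled at the KKT point. Only the arctangents then contribute to $f$, so $f\ge0$. Hence $t$ has a frontier $j$ with $f_j<\theta/5$, which forces $32C_1\sigma\eta_j<2$. The $s$-gradient of the first sum is

$$\lambda_j+\sigma\sum_{i>j}\Omega_i^W\big(1-\pi_1'(x_i)\big)\xi_i.$$

It is within $2C_1\sigma\eta_j\le1/8$ of $\lambda_j$. The $s$-gradient of the second sum has norm at most $C\theta\le1/8$, for a small enough $\theta$. Therefore $\|g-p_j\|\le1/2$ and $\|z-p_j\|\le1$, a contradiction.

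*Instance III.* By (5.3), $\Xi$ is bounded and has a bounded, $C$-Lipschitz Jacobian. By (5.1), $\Lambda\ge\|J_\Xi\|$. So the singular values of $J_c$ lie in $[1/3,1]$, and $J_c$ has Lipschitz constant $C/G\le\chi L/G=\mu$. On the feasible set, $h=F-\langle\xi\mid\Xi\rangle\ge-CN$. The other bounds on $h$ follow from Lemma 4(i).

At a KKT point, eliminating the multiplier gives $\|\nabla F-J_\Xi^\intercal\xi\|\le2\varepsilon$. Apply Lemma 4, with $D$ large, to

$$f_i=\langle\xi\mid\partial_iA(t)\pi_r(z)\rangle,\qquad g=J_{\pi_r}(z)^\intercal A(t)^\intercal\xi.$$

We obtain $\|z-g\|\le1/2$ and $\|z\|<r$, and $t$ is settled. So $f=0$. If $|t_N|<2$, then $t$ has a frontier $j$ and $g=p_j$, again a contradiction. □

### 5.3 The Cost of a Checkpoint

We treat the output as an additional objective query and define a *truncated run*, with phases $j=1,\dots,N$. Suppose that the algorithm proposes $(y,z,s)$ in phase $j$.

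- If $\|z-p_j\|\le2$, the phase ends and the same query passes to the next phase.
- Otherwise the query is answered from the *truncated instance*. This is obtained by replacing $t_j,\dots,t_N$ by $0$ and, in I and II, also $\xi_{j+1},\dots,\xi_N$ by $0$.

If phase $N$ ends, the run stops and is called *complete*.

**Lemma 6** *With probability at least $0.99$, every query answered in the truncated run receives its true answer and satisfies $|t_N|<1$.*

*Proof.* Consider a query answered in phase $j$. The true and truncated instances agree near it if $|t_i|<1$ for all $i\ge j$ and, in Instance II, $|\langle\xi_i\mid\pi_\varrho(s)\rangle|<1$ for all $i>j$.

The truncated run up to the end of phase $j$ does not involve $e_i$ for $i\ge j$, nor $\xi_i$ for $i>j$. Conditionally on that part of the run, each such $e_i$ is uniform on the unit sphere of a subspace of dimension at least $K_1/2$. Since $\|\pi_{2R}(y)\|\le4R$, Lemma 1(iii) bounds the probability of $|t_i|\ge1$ by $2e^{-K_1/(64R^2)}$. In Instance II, the Gaussian tail bound gives $2e^{-M/(8\varrho^2)}\le2e^{-M/(CW)}$ for the second condition. A union bound over the at most $(Q+1)N^2$ choices of the query, $j$ and $i$ proves the claim, by the choice of $K_1$ and $W$. □

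Let $n=\lfloor M/(256b^2)\rfloor$. Call a phase *cheap* if it starts and then ends after at most $n$ constraint calls.

**Lemma 7** *Each phase $j\ge2$ is cheap with probability at most $1/20$.*

*Proof.* We do not condition on the good event. Fix the seed and the vectors $e_i$.

*Instance III.* The history before phase $j$ is independent of $A_j$. During the phase, information about $A_j$ comes only from the queried rows and the reports. Fix a set $I$ of $n$ rows containing all queried rows, the string of reports, and the time of the last query. That query is then a function of the earlier history and of the rows of $A_j$ in $I$.

Given these rows and $A_1,\dots,A_{j-1}$, the checkpoint $p_j$ is Gaussian with covariance $v^2I_d/d$, where $v^2\ge\sigma^2/2$. By Lemma 1(i), it is within distance $2$ of the query with probability at most $4^{-d}$. There are at most $2^{M+n\ell}(Q+1)\le2^d$ choices, which proves the claim.

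*Instances I and II.* Put $m=\lceil M/(8b)\rceil$, $k=M-3m$ and $P=\lceil40ke^m\rceil$. By (5.1) and the bound $\log\binom Mn\le2\sqrt{nM}$,

$$n\le m,\qquad\binom Mn\le e^m,\qquad N+P\le e^{3m},\qquad k\ge\Big(1-\frac1{2b}\Big)M.$$

Since $(1-\frac1{2b})^{-2}\le1+3/b$, we also have

$$bMK\le(b+3)kd.\tag{5.4}$$

The time and the state at the start of phase $j$ do not depend on $\xi_j$. Draw $P$ independent copies of $\xi_j$, and run phase $j$ from this state once for each copy. The *pool* consists of $\lambda_2,\dots,\lambda_{j-1}$, followed by the $P$ resulting copies of $\lambda_j$. Each pool vector $\lambda$ has the checkpoint $A^\intercal\lambda$. The probability that we want to bound is the expected fraction of cheap runs. It suffices to show that this fraction reaches $1/40$ with probability at most $1/40$.

**Step 1: any $k$ pool vectors span a large volume.** Fix a set $I$ of $n$ coordinates and $k$ pool vectors, taken in pool order. Delete the coordinates in $I$. Let $\mathcal D$ be the square root of the Gram determinant of the resulting vectors. It is the product of their Gram–Schmidt distances $d_1,\dots,d_k$.

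Each pool vector is a function of earlier random variables plus a fresh $N(0,\sigma^2I_M/M)$ vector. Each $d_l$ is a distance to a subspace of codimension at least $M-n-k\ge2m$. Put $X_l=\sqrt e\,d_l/(\sigma\sqrt{2m/M})$. By Lemma 1(i), conditionally on the earlier variables, $\operatorname{Prob}(X_l\le x)\le x^{2m}$. Hence the conditional expectation of $X_l^{-m}$ is at most $2$. Markov's inequality gives

$$\operatorname{Prob}\Big(\prod_lX_l\le e^{-6k}\Big)\le2^ke^{-6mk}.$$

There are at most $e^{m+3mk}$ choices of $I$ and of the vectors. With probability at least $1-e^{-mk}$, all of them therefore satisfy

$$\mathcal D\ge\big(e^{-8}\sigma/\sqrt b\big)^k=\big(e^22^{b+5}\big)^k.\tag{5.5}$$

We fix the vectors $\xi$ defining such a pool. They are independent of $A$.

**Step 2: many cheap runs predict $k$ checkpoints.** Suppose that at least $P/40\ge ke^m$ runs are cheap. Then there are $k$ of them whose constraint calls all lie in one set $I$ of size $n$. Execute these runs one after another.

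Say that a checkpoint is *hit* when a query comes within distance $2$ of it. In each run we count only $p_2,\dots,p_{j-1}$ and that run's own copy of $p_j$. At least $k$ distinct pool members are hit. List the first $k$ in the order of their first hits, and call their checkpoints $p^{(1)},\dots,p^{(k)}$.

Form a *record* consisting of the starting state and time, the set $I$, and the following data for each of these hits: the pool member, the run, the reports of that run, and the time of the hit. By (5.1), the number of possible records is at most

$$2^{bMK}(Q+1)e^m\big(e^{6m}2^{n\ell}(Q+1)\big)^k\le2^{bMK+kd}.\tag{5.6}$$

A checkpoint that has not been hit has had no influence on any answer. Hence the query that first hits $p^{(l)}$ can be recomputed from the record, the rows $A_I$ and $p^{(1)},\dots,p^{(l-1)}$. To do so, replay the indicated run with the bumps of all other pool members deleted. Thus each record defines measurable functions $Z_1,\dots,Z_k$, and the actual record satisfies

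$$\big\|p^{(l)}-Z_l(A_I,p^{(1)},\dots,p^{(l-1)})\big\|\le2\qquad(l=1,\dots,k).\tag{5.7}$$

**Step 3: no record is likely to satisfy (5.7).** Fix an arbitrary record and condition on $A_I$. The vector $(p^{(1)},\dots,p^{(k)})$ is Gaussian, with density at most $(d/2\pi)^{kd/2}\mathcal D^{-d}$. By Fubini's theorem and Lemma 1(i), the set defined by (5.7) has volume at most $(2\sqrt{2\pi e/d})^{kd}$. By (5.5), its probability is at most

$$(2\sqrt e)^{kd}\,\mathcal D^{-d}\le2^{-(b+5)kd}.$$

By (5.4) and (5.6), some record satisfies (5.7) with probability at most $2^{-kd}$. Since $e^{-mk}+2^{-kd}\le1/40$, the lemma follows. □

*Proof of Theorem 2.* Suppose that $Q_c<(n+1)(N-1)/2$. By Lemma 7 and Markov's inequality, with probability at least $0.9$ fewer than half of the phases $2,\dots,N$ are cheap. Intersect this event with the good event and the event of Lemma 6. The intersection has probability at least $0.88$.

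On this intersection, the truncated run is an initial segment of the true run on a valid instance. It cannot be complete, since it would then contain more than $Q_c$ constraint calls. So the output satisfies $|t_N|<1$, and by Lemma 5 it is not a solution. On the other hand, the assumed guarantee implies that the instance is valid and the algorithm fails with probability at most $1/3$. This is a contradiction.

Therefore

$$Q_c\ge\frac{(n+1)(N-1)}2\ge\frac{MT}{Cb^2\sigma L}.$$

Substituting $\sigma$ and the three values of $L$ proves (i)–(iii). □

**Corollary 1** *Suppose that $S=\{0\}$, that (5.1) holds, and that $M\ge C\log\Gamma$ and $Q\ge CM(T+\log\Gamma)$. Let $Q_c^\star$ be the least worst-case number of constraint calls among algorithms with $bMK$ bits and at most $Q$ calls that find an $\varepsilon$-KKT point with probability at least $2/3$. Then*

$$\frac{MT}C\Big(\frac{2^{-b}}{b^3}+\chi\Big)\le Q_c^\star\le CM\big(T(2^{-b}+\chi)+\log\Gamma\big).$$

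*Proof.* For the upper bound, apply Theorem 1 with $b-1$ in place of $b$. The vectors fit in the remaining $MK$ bits. The lower bound follows from Theorem 2(i) and (iii). If $\chi T<C$, then $\chi\le2^{-b}/b$ by (5.1), and it remains only to check that $Q_c^\star\ge M/C$.

For this, take $L=1$ and $\varepsilon=1/12$, and consider

$$h(z,s)=H_3(\|z\|)-\langle\xi\mid s\rangle,\qquad c(z,s)=\tfrac13(s-Az),$$

with $\xi=M^{-1/2}(1,\dots,1)$, $d=K-M$ and $A$ Gaussian as before. When $\|A\|\le2$, the gap is at most $2$ and $\|\nabla h\|\le4$, so Assumption 1 holds. Stationarity then forces $\|z-A^\intercal\xi\|\le1/4$. Given any $\lfloor M/2\rfloor$ rows and a string of reports, the output satisfies this with probability at most $(\sqrt{2e}/4)^d$, by Lemma 1(i). A union bound over the at most $2^{M(1+\ell)}$ choices gives $Q_c^\star>M/2$. □

## 6 Comparison and Related Work

Table 1 counts gradients of single constraints, with $L$, $\Delta$, $G$ and the regularity constant fixed. A full product $J_c^\intercal v$ counts as $M$ gradients. The methods of [5, 6] allow a nonsmooth convex term and assume regularity only along the constraint residual, so their setting is wider than ours.

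**Table 1** Constraint gradients needed for an $\varepsilon$-KKT point

| Method | Stored Jacobian | Constraints | Complexity |
|---|---|---|---|
| iALM [5] | None | Nonlinear | $\tilde O(M\varepsilon^{-4})$ |
| Rate-improved iALM [6] | None | Nonlinear | $\tilde O(M\varepsilon^{-3})$ |
| Stochastic ALM [1] | None | Nonlinear, conic | $\tilde O(\varepsilon^{-2})$ growing batches, as stated there |
| Projected gradient | Exact | Affine | $M$ |
| Theorem 1 | $b$ bits per entry | Nonlinear, conic | $O(M\varepsilon^{-2}(2^{-b}+\chi)+M\log\varepsilon^{-1})$ |
| Any algorithm, under Corollary 1 | Any $bMK$ bits | Equality | $\Omega(M\varepsilon^{-2}(2^{-b}b^{-3}+\chi))$ |

Theorem 2 applies to finite-precision implementations of the method of [1], whatever the sampling weights, penalty parameters and line search. It shows that, in the worst case, $O(T)$ iterations with batches of size $o(M)$ are impossible without storing more than one bit per entry of the Jacobian. This is consistent with the growing batch sizes required in [1, Theorem 3]. Other work on sampled constraints treats convex programs [9], convex finite maxima [30], or constraints given as expectations [7, 8], and gives no lower bounds in terms of memory.

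Woodworth and Srebro [12] asked how memory affects oracle complexity, and Marsden, Sharan, Sidford and Valiant [13] proved the first superlinear memory lower bound. Stronger results appear in [14, 15, 16, 17, 18]. These papers are the closest to ours, and the idea of forcing an algorithm to reread a random matrix is due to [13]. They concern nonsmooth convex optimization and feasibility problems. Our instances are smooth and well conditioned, and the upper and lower bounds nearly match over a whole range of memory sizes.

Several ingredients are borrowed. Randomly rotated chains and the treatment of unbounded queries follow Carmon, Duchi, Hinder and Sidford [19]. Smooth indicators of progress appear in [20]. Fixing a frequently used set of rows in Lemma 7 is a form of cell sampling [21], and the union bound over memory states goes back to Borodin and Cook [23]. See [22] for data structure lower bounds for matrix-vector products. The merit function $\Phi$ is related to Fletcher's exact penalty [29] and to the forward-backward envelope [24]. Fixed-length steps are used for error control in [10], and (3.1) follows the pattern of mixed-precision iterative refinement [25].

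Our results have some limitations. The bounds are worst-case and need high dimension. The dependence on $\zeta$ is not optimized, and Algorithm 1 uses exact objective gradients and known constants. For averaged feasibility we have proved a nearly tight bound only up to one bit per entry. The dependence on larger $b$ in that case remains open.
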